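\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tp}{tp}

\title{Minimum Entropy Codes: Optimal Information-Preserving Recoding Takes Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barlow's minimum entropy coding problem, posed in 1989, asks for a lossless binary recoding of a source that minimizes the sum of the entropies of its bits. It is also known as factorial coding and as generalized binary independent component analysis. We determine its complexity. For a source given by a table of $N=2^d$ probabilities, an optimal code lies among $N^{O(\log N)}$ explicit candidates and can be found in quasi-polynomial time. Under the Exponential Time Hypothesis (ETH), time $N^{\Omega(\log N)}$ is necessary, even for the empirical distribution of $N$ samples and even if additive error $1/N$ is allowed. Under ETH the problem is therefore neither polynomial-time solvable nor NP-hard. More generally, additive error $\varepsilon$ costs time $(1/\varepsilon)^{\Theta(d)}$ from inverse-polylogarithmic accuracy down to $1/N$, whereas constant error costs almost linear time. When only the support of the source is listed, the problem is NP-hard. The lower bounds come from small perturbations of a product source that has many optimal recodings.
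\end{abstract}

\section{Introduction}
An invertible recoding leaves the entropy of a source unchanged. It can still change how well a restricted model describes that source. Oladunni and Ganiyu-Adewumi \cite{cfd} use this distinction as a method: they hold information fixed with a bijection, declare a realization family, and measure the change in the best attainable utility. Recodings compatible with the family change nothing, and nearly compatible ones change little.

The distinction leads to an optimization problem that they do not consider, namely finding the best recoding for a given family. Take the family of product distributions on $d$ bits with logarithmic loss. The loss of a code is then the sum of its bit entropies. Minimizing this sum is the problem of Barlow, Kaushal, and Mitchison \cite{barlow}, who proposed it as a principle of sensory coding. It also arises in unsupervised learning and large-alphabet compression.

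Earlier work supplies several algorithms. Barlow \emph{et al.} solved the case of geometric probabilities \cite{barlow}, and Schmidhuber proposed neural heuristics \cite{schmidhuber}. Painsky, Rosset, and Feder, who call the problem long-standing and open, solved the case in which exactly independent bits exist \cite{prf}. For general sources they gave a branch-and-bound search, a piecewise-linear relaxation, and a sorting rule with an average-case guarantee \cite{prf,prf2}. The preprint of \cite{prf} describes the problem as NP-hard because it is a concave minimization over permutations. We know of no previous hardness reduction, and of no previous quasi-polynomial bound for it.

We ask: \emph{how much computation is needed to find the information-preserving recoding whose bits are closest to independent?} Our main result is that, for a table of $N$ probabilities with $O(\log N)$-bit entries, the answer under ETH is
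\begin{equation}
N^{\Theta(\log N)}.
\label{eq:headline}
\end{equation}
The lower bound is the principal contribution. We start from a product source whose optimal recodings include many independent swaps of two equiprobable words. These swaps have no effect on the loss. After a small perturbation they have small, interacting effects, which we arrange to encode the $3$-colorings of a graph on $\Omega(\log^2N)$ vertices. A rigidity lemma shows that no other recoding can do better.

\section{Recoding Systems}
Entropies are in nats. We write $h$ for binary entropy, $\KL$ for relative entropy, and $\kl$ for its Bernoulli case. Let $p$ be a distribution on $n$ symbols, where $2\le n\le N=2^d$. A \emph{code} is an injection $g$ from the symbols to $\{0,1\}^d$. Let $p_g$ be the law of the codeword and $\mu(g)\in[0,1]^d$ its mean. Define
\begin{equation}
J(g)=\sum_{i=1}^d h(\mu_i(g)),\qquad J^*(p)=\min_g J(g).
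\end{equation}
Thus $J(g)-H(p)$ is the total correlation of the bits. Flipping or permuting output bits does not change it.

A \emph{full table} lists $N$ rational probabilities, as in \cite{prf}. A \emph{sparse table} lists only the $d$-bit words of positive probability, with their probabilities. In both cases $L$ denotes the input length.

For $w\in\mathbb R^d$, define the product distribution
\begin{equation}
q_w(x)=\exp(-w\cdot x-A(w)),
\end{equation}
where $A(w)=\sum_i\ln(1+\exp(-w_i))$. Its marginals are $\nu_i=1/(1+\exp w_i)$. We call $w\cdot x$ the \emph{cost} of the word $x$, and the set of all words of a given cost a \emph{level}. The \emph{unit word} $\one_i$ has a single one, in position $i$.

\begin{lemma}[Optimizing the model first]
\label{lem:dual}
Let $F(w)=A(w)+\min_g w\cdot\mu(g)$. The minimum is attained by any code $g_w$ that assigns the $n$ cheapest words, in order, to the symbols in order of decreasing probability. Moreover,
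\begin{equation}
J(g_w)\le F(w),\qquad J^*(p)=\inf_w F(w).
\end{equation}
\end{lemma}
\begin{proof}
The first statement is the rearrangement inequality. The others follow from the identity
\begin{equation}
w\cdot\mu(g)+A(w)=J(g)+\sum_i\kl(\mu_i(g)\|\nu_i),
\label{eq:cross}
\end{equation}
whose last term is nonnegative and has infimum zero over $w$.
\end{proof}

This is the linearize-and-sort step of \cite{prf}. The left side of \eqref{eq:cross} also equals $H(p)+\KL(p_g\|q_w)$.

\section{Exact and Approximate Recoding}
Lemma~\ref{lem:dual} replaces a search over permutations by a search in $d$ dimensions. That search can be discretized exactly or approximately.

\begin{proposition}[Exact recoding]
\label{prop:exact}
In time $n^{O(d)}$ one can list $n^{O(d)}$ codes that include an optimal code for every $p_1\ge\dots\ge p_n$. For full or sparse tables, an optimal code can be found in time $L^{O(d)}$.
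\end{proposition}
\begin{proof}
The function $F$ is continuous and invariant under signed permutations of $w$. Its infimum may therefore be taken over any dense subset of the cone $0<w_1<\dots<w_d$.

Let $x$ have ones at $i_1<\dots<i_r$, and put $i_0=0$. Selecting at most one position from each interval $(i_{j-1},i_j]$ produces
\[
\pi(x)=\prod_{j=1}^r(i_j-i_{j-1}+1)
\]
words. Throughout the cone, all of them except $x$ are strictly cheaper than $x$. Hence the $n$ cheapest words lie in $U=\{x:\pi(x)\le n\}$. This set can be listed by appending ones, and
\[
|U|\le\sum_x\frac{n^2}{\pi(x)^2}\le n^2\sum_{r\ge0}\Big(\sum_{j\ge2}j^{-2}\Big)^r<3n^2 .
\]
The $O(n^4)$ hyperplanes $w\cdot(x-y)=0$, for distinct $x,y\in U$, cut the cone into $n^{O(d)}$ open cells. We list the cells by inserting one hyperplane at a time and testing feasibility with linear programming. The code $g_w$ is constant on each cell, and the union of the cells is dense. By Lemma~\ref{lem:dual}, one of these finitely many codes is optimal.

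It remains to compare candidates exactly. After clearing denominators, $J(g)-J(g')$ is an integer combination of $j=O(d)$ logarithms of positive integers, and all these integers have $O(L)$ bits. By the Baker--W\"ustholz theorem \cite{bw}, such a combination is either zero or at least $\exp(-(jL)^{O(j)})$ in absolute value. Since $d\le L$, it suffices to compute $L^{O(d)}$ digits.
\end{proof}

The same comparison decides whether $J^*(p)$ is at most a given rational number of bits.

\begin{proposition}[Approximate recoding]
\label{prop:approx}
Let $0<\varepsilon<1$ and $R=\lceil\sqrt{8d/\varepsilon}\,\rceil$. For a full table, a code with $J(g)\le J^*(p)+\varepsilon$ can be found by sorting and evaluating at most $\binom{d+R-1}{d}$ candidates.
\end{proposition}
\begin{proof}
Try $g_w$ for each nondecreasing vector of marginals $\nu$ with entries in $\{j^2/(2R^2):1\le j\le R\}$. Some optimal code has $\mu_1\le\dots\le\mu_d\le1/2$. Rounding each $\mu_i$ up to the grid gives
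\[
\kl(\mu_i\|\nu_i)\le\frac{(\nu_i-\mu_i)^2}{\nu_i(1-\nu_i)}
\le8(\sqrt{\nu_i}-\sqrt{\mu_i})^2\le\frac4{R^2}.
\]
By \eqref{eq:cross}, the corresponding candidate has $J(g_w)\le F(w)\le J^*(p)+\varepsilon/2$. Evaluate every candidate to within $\varepsilon/4$ and keep the best.
\end{proof}

The number of candidates is $N^{o(1)}$ for fixed $\varepsilon$. It is at most $N^4$ for $\varepsilon=1/d$, and $(1/\varepsilon)^{O(d)}$ for $\varepsilon\le1/d$.

\section{Rigidity Near a Product Source}
A hardness proof must control all $N!$ recodings. The next lemma shows that, close to a product source, only recodings that fix that source can be optimal. The required closeness depends on the probabilities of the unit words, and not on the far smaller probabilities of other words.

\begin{lemma}[Optimal recodings preserve levels]
\label{lem:rigid}
Let $0<\kappa\le1$, and let the entries of $w$ be positive integer multiples of $\kappa$. Put $q=q_w$, $\alpha=\min_i q(\one_i)$, and $\tau=\alpha\kappa/(8d)$. Suppose a distribution $p$ on $\{0,1\}^d$ satisfies $\KL(p\|q)\le\tau^2/2$ and
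\begin{equation}
w\cdot x<w\cdot y\ \Longrightarrow\ p(x)>p(y).
\label{eq:order}
\end{equation}
Then some optimal code $g$ has $w\cdot g(x)=w\cdot x$ for all $x$.
\end{lemma}
\begin{proof}
Assume $w_1\le\dots\le w_d$. Let $g$ be optimal, and let $q'$ be the product of the marginals of $p_g$. After flipping and permuting output bits, $q'=q_{w'}$ with $0\le w'_1\le\dots\le w'_d\le\infty$. An infinite weight denotes a constant bit, and $\infty\cdot0=0$. By optimality and \eqref{eq:cross},
\[
\KL(p_g\|q')\le J(\mathrm{id})-H(p)\le\KL(p\|q).
\]
Two applications of Pinsker's inequality give $|q'(g(x))-q(x)|\le\tau$ for every $x$. Comparing largest entries gives $|q'(0)-q(0)|\le\tau$.

If $w\cdot x\le w_d$, then $q(x)\ge\alpha$. If $w'\cdot g(x)\le w_d$, then $q'(g(x))\ge\alpha-\tau$. In either case both probabilities are at least $\alpha/2$, so their logarithms differ by at most $2\tau/\alpha$. The same holds for $q(0)$ and $q'(0)$. With $\gamma=4\tau/\alpha=\kappa/(2d)$, we obtain
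\begin{equation}
|w\cdot x-w'\cdot g(x)|\le\gamma
\label{eq:match}
\end{equation}
whenever either of these two costs is at most $w_d$.

We claim that $|w_i-w'_i|\le\gamma$, by induction on $i$. Let $X$ be the set of words supported on positions below $i$. On $X$ the two cost functions differ by at most $(i-1)\gamma$.

Suppose $w'_i>w_i+\gamma$, and let $Y=\{x\in X:w\cdot x\le w_i\}$. For $x\in Y\cup\{\one_i\}$, \eqref{eq:match} gives $w'\cdot g(x)\le w_i+\gamma<w'_i$. Hence $g(x)\in X$, and $w\cdot g(x)\le w_i+i\gamma<w_i+\kappa$. All $w$-costs are multiples of $\kappa$, so $g(x)\in Y$. Thus $g$ injects $Y\cup\{\one_i\}$ into $Y$, which is impossible.

Suppose $w'_i<w_i-\gamma$, and let $Y=\{y:w\cdot y<w_i\}\subseteq X$. For $y\in Y$ we have $w'\cdot y\le w_i-\kappa+(i-1)\gamma<w_i-\gamma$. Also $w'\cdot\one_i<w_i-\gamma$. By \eqref{eq:match}, $g^{-1}$ injects $Y\cup\{\one_i\}$ into $Y$, which is again impossible. The claim follows.

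Consequently $\|w-w'\|_1\le\kappa/2$, so $w\cdot x<w\cdot y$ implies $w'\cdot x<w'\cdot y$. Moreover,
\[
w'\cdot\mu(g)+A(w')=J^*(p)\le F(w'),
\]
so $g$ minimizes $w'\cdot\mu$. By an exchange, $p(x)>p(y)$ forces $w'\cdot g(x)\le w'\cdot g(y)$, and therefore $w\cdot g(x)\le w\cdot g(y)$.

List the words by increasing $w\cdot x$, breaking ties by $w\cdot g(x)$. By \eqref{eq:order}, both cost sequences are nondecreasing. They are rearrangements of one multiset, so they coincide.
\end{proof}

\section{Encoding Graph Coloring in a Recoding}
Fix integers $k\ge b\ge1$ with $k\ge2$, and put $P=k2^b$. A positive number is \emph{moderate} if it lies between $P^{-O(1)}$ and $P^{O(1)}$. All implied constants are absolute. A graph is \emph{admissible} if its vertices are divided into $k$ blocks of size $b$, each inducing a $3$-colorable subgraph. This can be checked in time $P^{O(1)}$. Put
\[
D=3^b,\qquad K=2k+1.
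\]
For $z=(\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_k)$, let $\mathcal L$ consist of the linear forms $\xi_i$, $\zeta_j$, $\zeta_j+\xi_i$, and $\zeta_j-\xi_i$. We identify a form with its coefficient vector.

\begin{lemma}[From colorings to signs]
\label{lem:signs}
From an admissible graph one can compute, in time $P^{O(1)}$, a set $E$ of pairs $e=(\ell_e,t_e)\in\mathcal L\times\mathbb Z$ with $|t_e|<2D^2$, positive integers $c_e$, a vector $f\in\mathbb Z^{2k}$, and an integer $Q_0$, all of magnitude $P^{O(1)}$, with the following property. For $\sigma\in\{\pm1\}^E$, let
\begin{equation}
Q(\sigma)=\Big\|f+\sum_e\sigma_ec_e\ell_e\Big\|^2-2K\sum_e\sigma_ec_et_e .
\label{eq:Q}
\end{equation}
Then $\max Q=Q_0$ if the graph is $3$-colorable, and $\max Q\le Q_0-4$ otherwise.
\end{lemma}
\begin{proof}
Number the color assignments of a block $0,\dots,D-1$. Let $\mathcal R_{ij}$ contain the pairs $(\chi,\chi')$ of assignments to blocks $i$ and $j$ that properly color all edges between those blocks. For $i=j$, require instead that $\chi=\chi'$ be a proper coloring of the block. Each $\mathcal R_{ij}$ is nonempty. Define target sets
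\begin{align*}
T_{\xi_i}&=\{0,\dots,D-1\},\qquad T_{\zeta_j}=D\cdot\{0,\dots,D-1\},\\
T_{\zeta_j\pm\xi_i}&=\{D\chi'\pm\chi:(\chi,\chi')\in\mathcal R_{ij}\},
\end{align*}
and let $\Delta(z)=\sum_{\ell\in\mathcal L}\dist(\ell\cdot z,T_\ell)^2$.

A proper coloring gives a zero of $\Delta$. Suppose there is no proper coloring. Given $z$, round each $\xi_i$ and $\zeta_j$ to nearest targets $\chi_i$ and $D\chi'_j$. Some pair $(\chi_i,\chi'_j)$ is outside $\mathcal R_{ij}$. By uniqueness of base-$D$ digits, $D\chi'_j+\chi_i$ is at distance at least one from $T_{\zeta_j+\xi_i}$. The distances for $\xi_i$, $\zeta_j$, and $\zeta_j+\xi_i$ therefore sum to at least one, and $\Delta(z)\ge1/3$.

For a set $T=\{u_1<\dots<u_s\}$ and real $y$,
\begin{align*}
y^2-\dist(y,T)^2&=\max_i\,(2u_iy-u_i^2)\\
&=(u_1+u_s)y-\tfrac12(u_1^2+u_s^2)\\
&\quad+\sum_{i<s}(u_{i+1}-u_i)\Big|y-\frac{u_i+u_{i+1}}2\Big|.
\end{align*}
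The second equality holds because $2u_iy-u_i^2$ is unimodal in $i$. Apply this with $y=\ell\cdot z$ and $T=T_\ell$. Each consecutive pair supplies an element $e=(\ell,u_i+u_{i+1})$ with $c_e=u_{i+1}-u_i$, and these elements are distinct.

Cross terms cancel in $\sum_\ell(\ell\cdot z)^2=K\|z\|^2$. Summing over $\ell$ therefore gives an integer vector $f$ and $C_0\in\frac12\mathbb Z$ such that
\[
C_0-\Delta(z)=f\cdot z-K\|z\|^2+\sum_ec_e\big|\ell_e\cdot z-\tfrac12t_e\big|.
\]
Write each absolute value as a maximum over a sign, and maximize over $z$ first. This yields $\max Q=4K(C_0-\min\Delta)$. Take $Q_0=4KC_0$ and use $K\ge3$.
\end{proof}

We next represent each sign $\sigma_e$ by a level containing exactly two words. There may be exponentially many signs, but only $O(k)$ bits are available, so we write $t_e$ in digits.

Let $G=\lceil2k/b\rceil$, and let $r$ be least with $G^r\ge4D^2$. Then $2\le G\le3k/b$ and $r\le6b$. Hence $rG\le18k$, and $G^r$ is moderate. Create $m=24k$ \emph{sites} in $r+3$ groups:
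\begin{itemize}
\item one group of $k$ sites for the $\xi_i$, and one for the $\zeta_j$;
\item for each $0\le j<r$, a group of \emph{digit sites} $(j,i)$, $0\le i<G$, with values $\rho_{(j,i)}=iG^j$;
\item a group of $22k-rG\ge4$ \emph{anchors}, numbered from one, each with value $\rho_s=-2D^2$.
\end{itemize}
Sites in the first two groups are \emph{variable}, and the others are \emph{auxiliary}. Let $\tp(\ell)$ be the value of the form $\ell$ when every $\xi_i=1$ and every $\zeta_j=3$. For $\ell\in\mathcal L$ it lies in $\{1,2,3,4\}$.

Define $a_e\in\{0,\pm1\}^m$ as follows. It equals $\ell_e$ on the variable sites. It equals one on anchor $\tp(\ell_e)$ and on the $r$ digit sites that spell $t_e+2D^2$ in base $G$. It vanishes elsewhere. Thus
\begin{equation}
\sum_{s\ \mathrm{aux}}\rho_s\,a_{e,s}=t_e,
\label{eq:digits}
\end{equation}
and the vectors $\pm a_e$ are all distinct.

Give each site $s$ two bits, $(s,+)$ and $(s,-)$, so that $d=48k$. For $u\in\{0,\pm1\}^m$, let $x(u)$ be the word whose ones are at $(s,\operatorname{sign}u_s)$ for $u_s\ne0$.

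\begin{lemma}[Prescribed ties]
\label{lem:ties}
In time $P^{O(1)}$ one can compute moderate positive integers $\omega_{s,\pm}$ and integers $\beta_s$ such that:
\begin{enumerate}
\item $\omega_{s,+}-\omega_{s,-}=2\beta_s$, and $\beta\cdot a_e=0$ for all $e$;
\item no other word has the same $\omega$-cost as a given unit word;
\item the words with the same $\omega$-cost as $x(a_e)$ are exactly $x(a_e)$ and $x(-a_e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B=2r+1$. Let $\beta_s$ be $B$ on the $\xi$-sites, $3B$ on the $\zeta$-sites, $1$ on the digit sites, and $-(iB+r)$ on anchor $i$. Every $\beta_s$ is nonzero, and $\beta\cdot a_e=0$.

Suppose $u\in\{0,\pm1\}^m$ has the support of $a_e$ and $\beta\cdot u=0$. We show that $u=\pm a_e$. Negate $u$ if necessary so that its anchor entry is one. If $\ell'$ is its variable part, then
\[
B\big(\tp(\ell')-\tp(\ell_e)\big)=r-\sum_{s\ \mathrm{digit}}u_s\in[0,2r].
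\]
Both sides must vanish. All digit entries are therefore one. On a fixed support, the possible types ($\pm1$, or $\pm3$, or $\pm3\pm1$) determine the signs, so $\ell'=\ell_e$.

Now number the groups $0,\dots,r+2$, with sizes $G_0,\dots,G_{r+2}$. If $s$ has position $i\in\{0,\dots,G_j-1\}$ in group $j$, give bit $(s,\pm)$ the signature
\[
\Big(1,\ 2^j,\ i\prod_{j'<j}G_{j'},\ \pm\beta_s\Big).
\]
All entries have magnitude $P^{O(1)}$. The signature of a word is the sum over its ones. Choose a moderate integer $S$ exceeding $d$ times the largest magnitude of an entry. Let $\omega_{s,\pm}$ be the inner product of the signature with $(S^3,S^2,S,1)$. These integers are positive and satisfy the first assertion. Reducing repeatedly modulo $S$ shows that two words have equal $\omega$-cost exactly when their signatures agree.

Let $u$ have one nonzero entry in each group of an index set $I$, and no others. Suppose a word $x$ has the signature of $x(u)$ and has $n_j$ ones in group $j$. Then
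\[
\sum_jn_j=|I|,\qquad \sum_jn_j2^j=\sum_{j\in I}2^j.
\]
The binary expansion is the unique shortest expression of an integer as a sum of powers of two, since two equal powers can be merged. Hence $n_j=1$ on $I$ and $n_j=0$ elsewhere. The third signature entry is now a mixed-radix expansion, so it determines the occupied site in each group. Thus $x=x(u')$, where $u'$ has the support of $u$. The fourth entry gives $\beta\cdot u'=\beta\cdot u$.

For a unit word this forces $u'=u$. For $u=a_e$ it forces $u'=\pm a_e$, and both of these choices do have the same signature.
\end{proof}

It remains to make the entropy objective reproduce \eqref{eq:Q}. The curvature of $h$ at the variable bits will produce the squared norm. A large fixed displacement of the auxiliary marginals will produce the linear term.

\begin{proposition}[Coloring reduces to recoding]
\label{prop:reduction}
There is an absolute integer $C_1$ with the following property. From an admissible graph one can compute, in time $P^{O(1)}$, a rational $\theta$ and a sparse table $\tilde p$ on $d=48k$ bits. Its probabilities are multiples of $1/M$ for a power of two $M\le P^{C_1}$, and
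\begin{align*}
J^*(\tilde p)&\le\theta-2P^{-C_1}&&\text{if the graph is $3$-colorable},\\
J^*(\tilde p)&\ge\theta+2P^{-C_1}&&\text{otherwise}.
\end{align*}
\end{proposition}
\begin{proof}
\emph{The product source.} Put
\begin{align*}
V&=1+\|f\|_\infty+\textstyle\sum_ec_e,&\delta&=1/(2mV^2),\\
W_0&=2\lceil\log_2(d/b)\rceil,&\kappa&=\delta/(2\|\omega\|_1),\\
W_1&=W_0+\lceil\log_2(12/\delta)\rceil.
\end{align*}
Let $w_{s,\pm}=W_1+\kappa\omega_{s,\pm}$ at variable sites and $w_{s,\pm}=W_0+\kappa\omega_{s,\pm}$ at auxiliary sites. Set $q=q_w$, with marginals $\nu_{s,\pm}$.

Since $1/\kappa$ is an integer, all weights are multiples of $\kappa$. The fractional part of $w\cdot x$ is $\kappa\,\omega\cdot x$. The words $x(\pm a_e)$ occupy the same sites, so their costs have equal integer parts. By Lemma~\ref{lem:ties}, each unit word forms a level by itself, and each pair $\{x(a_e),x(-a_e)\}$ is a level. Call all these words \emph{marked}.

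We have $\sum_i\exp(-w_i/2)\le b$, and hence
\begin{equation}
A(w)\le b,\qquad \sum_x\sqrt{q(x)}\le\exp(b).
\label{eq:tail}
\end{equation}
Since $d/b\le24G$, we have $\exp(W_0)=G^{O(1)}$. Therefore $\exp((r+1)W_0)$ and $\exp(W_1)$ are moderate. A marked word costs at most $2W_1+(r+1)W_0+1$, so its probability is moderate. So are $\kappa$, every $\nu_{s,\pm}$, and the number $\tau$ of Lemma~\ref{lem:rigid}.

\emph{The curvatures.} Note that $h'(\nu_i)=w_i$ and $h''(\nu_i)=-2-2\cosh w_i$. Define
\[
\lambda_s=-h''(\nu_{s,+})-h''(\nu_{s,-}),\qquad \Lambda=4+4\cosh W_1.
\]
At variable sites, $\kappa\omega_{s,\pm}\le\delta/2$ gives $\Lambda\le\lambda_s\le(1+\delta)\Lambda$. At auxiliary sites,
\[
\lambda_s\le24\exp(W_0)\le2\delta\exp(W_1)\le\delta\Lambda.
\]
Let $o_s=f_s$ at variable sites and $o_s=-K\Lambda\rho_s/\lambda_s$ at auxiliary sites. Put
\[
v(\sigma)=o+\sum_e\sigma_ec_ea_e.
\]
All these entries have magnitude $P^{O(1)}$. Expanding the squares at the auxiliary sites and using \eqref{eq:digits} gives
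\begin{equation}
\Big|\sum_s\frac{\lambda_s}{\Lambda}v_s(\sigma)^2-C_2-Q(\sigma)\Big|\le m\delta V^2=\frac12,
\label{eq:quad}
\end{equation}
where $C_2=\sum_{s\ \mathrm{aux}}\lambda_so_s^2/\Lambda$. Indeed, the auxiliary cross terms sum to $-2K\sum_e\sigma_ec_et_e$. The remaining error is $(\lambda_s/\Lambda-1)v_s^2$ at a variable site and $(\lambda_s/\Lambda)(v_s-o_s)^2$ at an auxiliary site. Each is at most $\delta V^2$.

\emph{The perturbation.} Define
\[
\varphi(\one_{s,\pm})=\pm o_s,\qquad \varphi(x(\pm a_e))=\pm c_e,
\]
and let $\varphi$ vanish on unmarked words. Its entries sum to zero. Set $p=q+\eta\varphi$, where $\eta=P^{-C_3}$ for a sufficiently large absolute constant $C_3$. Marked words have moderate probability, so we can ensure
\[
\eta|\varphi(x)|\le\frac\kappa4q(x)\ \text{ for all }x,\qquad
\eta^2\sum_x\frac{\varphi(x)^2}{q(x)}\le\frac{\tau^2}2.
\]
The first condition makes $p$ a distribution. It also gives \eqref{eq:order}, because $(1-\kappa/4)\exp(\kappa)>1+\kappa/4$. The second bounds $\KL(p\|q)$ through the $\chi^2$ divergence. By Lemma~\ref{lem:rigid}, some optimal code preserves all levels.

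The distribution $p$ is constant on every level except the pairs $\{x(\pm a_e)\}$. A level-preserving code therefore matters only through which pairs it swaps. Record a swap by $\sigma_e=-1$ and its absence by $\sigma_e=1$. Every $\sigma$ occurs, and the resulting marginals are exactly
\[
\mu_{s,\pm}=\nu_{s,\pm}\pm\eta\,v_s(\sigma).
\]
Expand the loss $J(\sigma)$ about $\nu$. The linear term is $2\eta\kappa\,\beta\cdot v(\sigma)=2\eta\kappa\,\beta\cdot o$, which does not depend on $\sigma$. The quadratic term is $-\frac12\eta^2\sum_s\lambda_sv_s(\sigma)^2$.

For large $C_3$, each $\mu_i$ lies in $[\nu_i/2,3\nu_i/2]\subset(0,3/4]$, where $|h'''|\le P^{O(1)}$. The remainder is then at most $\eta^3P^{O(1)}$, with exponent independent of $C_3$. Increasing $C_3$ makes it at most $\eta^2\Lambda/4$. Put
\[
\varepsilon_0=\eta^2\Lambda/2,\qquad J_0=H(q)+2\eta\kappa\,\beta\cdot o-\varepsilon_0C_2.
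\]
Together with \eqref{eq:quad}, the expansion gives
\begin{equation}
|J(\sigma)-J_0+\varepsilon_0Q(\sigma)|\le\varepsilon_0\quad\text{for every }\sigma.
\end{equation}
Let $\theta_0=J_0-\varepsilon_0(Q_0-2)$. By Lemma~\ref{lem:signs}, $J^*(p)\le\theta_0-\varepsilon_0$ if the graph is $3$-colorable, and $J^*(p)\ge\theta_0+\varepsilon_0$ otherwise. The gap $\varepsilon_0$ is moderate.

\emph{Rounding.} For $x\ne0$, choose a nonnegative multiple $\tilde p(x)$ of $1/M$ in $[p(x)-2/M,\,p(x)]$. Put the remaining mass on the zero word. Since $p\le2q$, \eqref{eq:tail} bounds the mass moved by
\[
\sum_x\min\{p(x),2/M\}\le\sum_x\sqrt{\frac{2p(x)}M}\le\frac{2\exp(b)}{\sqrt M}.
\]
Under any code, each marginal changes by at most this amount. We also have $|h(y)-h(y')|\le h(|y-y'|)$. A sufficiently large moderate power of two $M$ therefore ensures $|J^*(\tilde p)-J^*(p)|\le\varepsilon_0/4$.

Only words with $q(x)\ge1/(2M)$ need positive mass. The probability $q(x)$ decreases when a one is added, so a search from the zero word finds all of them. Using approximate values of $q$, the search need only expand words with $q(x)\ge1/(4M)$, of which there are at most $4M$. All required real numbers can be evaluated to accuracy $P^{-O(1)}$ in time $P^{O(1)}$. Finally, take a rational $\theta$ within $\varepsilon_0/4$ of $\theta_0$, and choose $C_1$ so that $P^{C_1}\ge\max\{M,4/\varepsilon_0\}$.
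\end{proof}

\section{Complexity of Optimal Recoding}
ETH asserts that there is a constant $c>0$ such that $3$-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. It implies the same statement, with another constant $c_0>0$, for $3$-coloring graphs on $v$ vertices \cite{ipz}.

\begin{theorem}[Complexity of Barlow's problem]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item For full tables, an optimal code can be found in time $2^{O(\log^2L)}$. This problem is therefore not NP-hard unless all of NP can be solved in time $2^{O(\log^2L)}$.
\item Under ETH there is $c>0$ such that no algorithm for full tables achieves additive error $1/N$ in time $O(N^{c\log_2N})$, even when all probabilities are multiples of $1/N$.
\item More generally, under ETH there are $c,C>0$ with the following property. Let $\psi$ be a nondecreasing, polynomial-time computable integer function such that $C\log_2d\le\psi(d)\le d$ and $\psi(2d)\le4\psi(d)$ for large $d$. Put $\varepsilon=2^{-\psi(d)}$. On full tables whose entries are multiples of $\varepsilon$, additive error $\varepsilon$ is achievable in time $(1/\varepsilon)^{O(d)}$ but not in time $O((1/\varepsilon)^{cd})$.
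\item For sparse tables the problem is NP-hard, even with probabilities given as unary sample counts and with some inverse-polynomial additive error.
\end{enumerate}
The lower bounds apply both to finding a code and to estimating $J^*(p)$.
\end{theorem}

\begin{proof}
Part 1 follows from Proposition~\ref{prop:exact}, since $d\le\log_2L$. Part 2 is Part 3 with $\psi(d)=d$. The upper bound in Part 3 is Proposition~\ref{prop:approx}.

For the lower bound, put $C'=\max\{48,2C_1\}$, $C=2C'$, and $b(k)=\lfloor\psi(48k)/C'\rfloor$. For large $k$ we have $\log_2k\le b(k)\le k$. With $b=b(k)$ and $d=48k$, this gives
\[
P^{C_1}\le2^{2C_1b}\le1/\varepsilon.
\]
Given a graph with a large number $v$ of vertices, take the least $k$ with $kb(k)\ge v$. Pad with isolated vertices and form $k$ blocks. If the result is not admissible, reject. Otherwise apply Proposition~\ref{prop:reduction} and write out the full table. This takes time $2^{O(k)}=2^{o(v)}$.

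The entries of the table are multiples of $\varepsilon$. An estimate of $J^*(\tilde p)$ within $\varepsilon$ decides colorability, and so does evaluating an $\varepsilon$-optimal code. By regularity of $\psi$,
\[
\psi(48k)\le4\psi(48(k-1))\le8C'b(k-1).
\]
Minimality of $k$ now gives
\[
d\,\psi(d)\le768\,C'(k-1)\,b(k-1)<768\,C'v.
\]
Time $O((1/\varepsilon)^{cd})$ thus contradicts ETH when $768\,C'c<c_0$.

For Part 4, take $b=1$ and $k=v$. Every simple graph is then admissible, and Proposition~\ref{prop:reduction} is a polynomial-time reduction with polynomial $M$ and inverse-polynomial gap.
\end{proof}

Parts 1 and 2 prove \eqref{eq:headline}. Under ETH they also exclude a fully polynomial approximation scheme, although Proposition~\ref{prop:approx} achieves every constant error in almost linear time.

\begin{corollary}[Decorrelating qubits]
Given the spectrum $p$ of a $d$-qubit state, consider minimizing the sum of the single-qubit von Neumann entropies over all global unitaries. The minimum is $J^*(p)$, so Theorem~\ref{thm:main} governs its computation.
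\end{corollary}
\begin{proof}
For any state with spectrum $p$, choose local bases that diagonalize its marginals. The objective is then the sum of the bit entropies of its diagonal. That diagonal is a doubly stochastic image of $p$, hence a convex combination of permutations of $p$. By concavity the objective is at least $J^*(p)$. A diagonal state arranged by an optimal code attains this value.
\end{proof}

This passage from unitaries to permutations is known. It appears for two parties in \cite{jjr}; see also \cite{aspire}. The complexity bound is the new part.

\section{Relation to Existing Results}
Table~\ref{tab:position} compares the guarantees for Barlow's problem. Proposition~\ref{prop:approx} is the relaxation of \cite{prf} with an explicit choice of pieces. Part 3 of Theorem~\ref{thm:main} shows that at high accuracy its exponent is optimal up to a constant factor, assuming ETH.

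\begin{table}[t]
\caption{Guarantees for full tables of $N=2^d$ probabilities. The lower bounds assume ETH.}
\label{tab:position}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}p{0.27\columnwidth}p{0.22\columnwidth}X@{}}
\toprule
Method & Cost & Guarantee\\
\midrule
Peeling \cite{prf} & $O(dN)$ & Exact if independent bits exist\\
Search tree \cite{prf} & At most $N!$ codes & Exact\\
Relaxation with $j$ pieces \cite{prf} & $O(d^jN)$ & Error depends on the pieces\\
Sorting rule \cite{prf2} & $O(dN)$ & Small average redundancy\\
\textbf{Theorem~\ref{thm:main}} & $N^{\Theta(\log N)}$ & Exact, or error $1/N$\\
\textbf{Theorem~\ref{thm:main}} & $(1/\varepsilon)^{\Theta(d)}$ & Error $\varepsilon$ as in Part 3\\
\bottomrule
\end{tabularx}
\end{table}

Several ingredients have precedents. The cell enumeration in Proposition~\ref{prop:exact} is the edge-direction method of convex combinatorial optimization \cite{onn}. Doubling coordinates to isolate two-element levels is modeled on the Lawrence lifting \cite{sturmfels}. The induction in Lemma~\ref{lem:rigid} is a robust form of the peeling argument of \cite{prf}.

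The closest hardness results concern norm maximization over zonotopes. Das \emph{et al.} \cite{das} proved a tight ETH bound in the dimension; see also \cite{dj} and the concurrent work described in \cite{das}. Lemma~\ref{lem:signs} is a reduction of that kind. Squared-distance penalties and Taylor expansion in oppositely displaced pairs of coordinates also occur in \cite{das}. Those reductions may choose arbitrary rational generators. In Barlow's problem the cube and the objective are fixed, and an instance supplies only an unordered list of probabilities. Lemmas~\ref{lem:rigid} and~\ref{lem:ties} and Proposition~\ref{prop:reduction} show that such a list can still specify a hard instance, with $\Omega(d^2)$ binary choices on $d$ bits.

Barlow's problem shares with \cite{cfd} the viewpoint of holding information fixed and measuring how a recoding departs from exact compatibility with a restricted family. Their stability theorem assumes bounded Lipschitz utility and is not invoked here. It deduces small changes in value from near compatibility. Lemma~\ref{lem:rigid} runs in the other direction for product models: near a product source, optimal value forces a recoding to preserve that source exactly.

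\section{Discussion and Conclusion}
All lossless codes of a source carry the same information, yet selecting the best one for a product model takes quasi-polynomial time, and under ETH no less. The difficulty is already present for sources extremely close to product distributions, although exact product sources can be recognized in $O(N\log N)$ operations \cite{prf}. The earlier description of the problem as NP-hard holds for sparse tables. It fails for full tables unless NP has quasi-polynomial algorithms.

The results are worst-case statements about binary components, and the constants have not been optimized. Additive error $1/\log_2N$ is achievable in polynomial time, whereas error $(\log N)^{-C}$ is not, under ETH, for some constant $C$. The location of the threshold between these accuracies remains open, as does the lower bound for larger component alphabets.

\end{document}
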